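# BLOCKING POLYHEDRA: A LOGARITHMIC THRESHOLD FOR THE NUMBER OF DISTINCT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how well the polyhedron generated by the covers of a clutter on $n$ elements is approximated by all its valid inequalities having at most $t$ distinct positive coefficients.

Fix a clutter $H$ and $\varepsilon>0$. For some $c=c(H,\varepsilon)>0$ and all large $n$, we construct a clutter on $n$ elements that maps homomorphically to $H$ and has the following property. With $t=c\log n$, these inequalities leave an integrality gap at least that of the ordinary covering program for $H$, less $\varepsilon$. In particular, the gap can be $2-\varepsilon$ for node-covers of graphs and $k-\varepsilon$ for covers of $k$-uniform hypergraphs.

The order $\log n$ is best possible, since $t=O(\varepsilon^{-1}\log(n/\varepsilon))$ always gives a gap of at most $1+\varepsilon$.

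## 1. INTRODUCTION

The node-covers of a graph are described to within a factor 2 by the inequalities

$$x_i+x_j\ge 1\quad\text{for all edges } ij,\qquad x\ge 0. \tag{1.1}$$

An exact description of the polyhedron they generate is $Bx\ge1$, $x\ge0$, where $B$ is the blocking matrix of Fulkerson [9]. In Sec. 6 of [9], Fulkerson computes $B$ for permutation matrices, for spanning trees, and for the node-covers of a complete graph. In each case a row of $B$ takes only one positive value. He then exhibits a wheel for which a row takes two.

We determine how far descriptions of this simple kind can be carried, even approximately. Let $\tau(u)$ be the least $u$-weight of a cover, and add to (1.1) all the inequalities

$$u\cdot x\ge\tau(u),\qquad u\ge0 \text{ having at most } t \text{ distinct positive values}. \tag{1.2}$$

Neither the number of inequalities nor their supports are restricted. We show that, for graphs on $n$ nodes, $t$ must be of order $\log n$ before (1.2) guarantees any fixed factor below 2. The same order suffices for every fixed factor above 1. The lower bound is a case of Theorem 2.2, which transfers the integrality gap of an arbitrary clutter to a system of the form (1.2).

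The closest earlier work concerns $t=1$ and is phrased in terms of the Hall ratio, the largest ratio of order to independence number among the subgraphs of a graph. Dvořák, Ossona de Mendez and Wu [7] found graphs with Hall ratio at most 18 and unbounded fractional chromatic number. The constant was lowered by Steiner [13] and others, and recently to the optimal $2+\varepsilon$ [14], as conjectured by Walczak. This last result implies that (1.2) has gap approaching 2 when $t=1$. The corresponding fact for hypergraphs follows from the work of Bitonti, Illingworth, Noohi and Tan [6]. Lower bounds under other restrictions, on supports or on the size of a formulation, appear in [3, 4]. Transfer theorems for covering gaps are known in the setting of the Unique Games Conjecture [11].

As in [7, 12, 13], our examples have parts of very different sizes. To reach $\log n$ values we let the sizes grow only geometrically, and this is the source of the difficulty. For comparison, the random graphs of bounded Hall ratio in [13] have $O(\log\log n)$ parts, while for geometric sizes the bound proved there on the Hall ratio is $O((\log\log n)^2)$. We join the parts through a tower of cyclic lifts. The main step is Lemma 4.2, an entropy estimate that does not depend on the height of the tower.

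## 2. THE THRESHOLD

Let $H$ be a clutter on a finite set $U$. We assume that $H$ has a member and that its members are nonempty. A *cover* is a set meeting every member, and $\tau(u)=\tau_H(u)$ is the least weight of a cover for $u\ge0$. We write $u(S)$ for the sum of $u$ over $S$, and $\log$ for the logarithm to base 2.

Let $A$ be the incidence matrix of the minimal covers and $B$ its blocking matrix. By [9, Theorem 2.1], the convex hull of the rows of $A$, plus the nonnegative orthant, is

$$\mathcal A=\{x\ge0\mid Bx\ge1\}=\{x\ge0\mid u\cdot x\ge\tau(u)\text{ for all }u\ge0\}.$$

The ordinary covering program has the feasible set

$$\mathcal A_0=\{x\ge0\mid x(e)\ge1\text{ for all }e\in H\}.$$

For $t\ge1$, let $\mathcal A_t$ be the set of $x\ge0$ satisfying (1.2). Then $\mathcal A\subseteq\mathcal A_t\subseteq\mathcal A_0$. For $t=0$ or $t\ge1$, define the *gap*

$$g_t(H)=\sup\Big\{\frac{\tau(w)}{w\cdot x}\ \Big|\ x\in\mathcal A_t,\ w\ge0,\ \tau(w)>0\Big\}.$$

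If all members have at most $k$ elements, then $g_0(H)\le k$, because $\{v\mid x_v\ge1/k\}$ is a cover for each $x\in\mathcal A_0$.

The upper bound is a standard rounding of weights.

**Theorem 2.1.** *Let $H$ be a clutter on $n$ elements and let $0<\varepsilon\le1$. If $t\ge2+(3/\varepsilon)\log(3n/\varepsilon)$, then $g_t(H)\le1+\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/3$, and scale $w$ so that $\tau(w)=1$. Replace coordinates above 1 by 1, and coordinates below $\delta/n$ by 0. Round the remaining coordinates down to powers of $1+\delta$. The resulting vector $u\le w$ has at most $2+\delta^{-1}\log(n/\delta)$ positive values. Every cover has $u$-weight at least $(1-\delta)/(1+\delta)\ge1/(1+\varepsilon)$. Hence $w\cdot x\ge u\cdot x\ge1/(1+\varepsilon)$ for $x\in\mathcal A_t$. ∎

The lower bound applies to a larger family of inequalities than (1.2). A *scale* of $u$ is an interval $[2^i,2^{i+1})$, with $i$ an integer, that contains a coordinate of $u$. A vector has no more scales than distinct positive values.

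A *homomorphism* from a clutter $H'$ to $H$ is a map $f$ of ground sets that takes each member of $H'$ bijectively onto a member of $H$.

**Theorem 2.2.** *Let $H$ be a clutter on $U$ and let $0<\varepsilon<1$. There is a $c>0$ such that, for all large $n$, there are a clutter $H'$ on $n$ elements and a homomorphism $f$ from $H'$ to $H$ with the following properties.*

(i) *If $x\in\mathcal A_0(H)$ and $u\ge0$ has at most $c\log n$ scales, then*

$$u\cdot(x\circ f+\varepsilon\mathbf 1)\ge\tau_{H'}(u).$$

(ii) *There is a weight $\mu\ge0$, with $\mu(f^{-1}(v))=1$ for all $v\in U$, such that for every cover $C$ of $H'$ the set*

$$\{v\in U\mid \mu(C\cap f^{-1}(v))\ge1-\varepsilon\}$$

*is a cover of $H$.*

**Corollary 2.3.** *For every $H$ and every $g<g_0(H)$ there is a $c>0$ such that, for all large $n$, some clutter $H'$ on $n$ elements has a homomorphism to $H$ and satisfies $g_t(H')>g$ for $1\le t\le c\log n$.*

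*Proof.* Choose $w$ and $x\in\mathcal A_0(H)$ with $\tau_H(w)>0$ and $\tau_H(w)/(w\cdot x)>g$. Apply Theorem 2.2, and put $w'(y)=w(f(y))\mu(y)$ and $x'=x\circ f+\varepsilon\mathbf 1$. By (i), $x'\in\mathcal A_t(H')$. By (ii),

$$\tau_{H'}(w')\ge(1-\varepsilon)\tau_H(w),\qquad w'\cdot x'=w\cdot x+\varepsilon w(U).$$

The ratio exceeds $g$ when $\varepsilon$ is small. ∎

Theorem 2.2 is proved in Secs. 3–5.

## 3. THIN GRAPHS AND CYCLIC LIFTS

Graphs are finite and simple. Fix an integer $L\ge2$. A connected graph with $k$ nodes and $\ell$ edges has cyclomatic number $\beta=\ell-k+1$. Call a graph *thin* if $\ell>3L\beta$ for every connected subgraph that contains a cycle.

The first two lemmas are versions of arguments of Erdős [8] and of Arora, Bollobás, Lovász and Tourlakis [3].

**Lemma 3.1.** *A thin graph with nonnegative node weights can be made a forest by deleting at most $1/L$ of its weight.*

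*Proof.* We show by induction that there are $L$ disjoint node sets, each meeting all cycles. A node of degree at most 1 may be dropped, so suppose there is none, and consider a component.

If the component is a cycle, it has more than $3L$ nodes. Otherwise, suppressing its nodes of degree 2 gives a multigraph with minimum degree at least 3 and the same $\beta$. This multigraph has fewer than $3\beta$ edges, so one of them represents more than $L$ original edges.

In either case there are $L$ consecutive nodes of degree 2. A cycle through one of them passes through all. Delete them, apply induction, and add one to each of the $L$ sets. ∎

**Lemma 3.2.** *Given $L$, an integer $q\ge1$, and $0<\delta<1$, there are an integer $\Delta\ge2$ and a $\gamma>0$ such that the following holds for all large $m$. There is a graph $T$ on $\{1,\dots,m\}$, with degrees at most $\Delta$ and with edges colored by $q$ colors, in which*

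(a) *any two disjoint sets of at least $\delta m$ nodes each are joined by edges of every color;*

(b) *every set of at most $\gamma m$ nodes induces a thin graph.*

*Proof.* Put $N=2m$, $a=8q/\delta^2$ and $\eta=1/(6L)$. On $N$ nodes, make each pair an edge with probability $a/N$ and color it uniformly, all choices being independent. Property (a) fails with probability at most $q3^N\exp(-2N)=o(1)$.

Choose $\gamma$ so that $2a\gamma\le1$ and $3(2a)^{1+\eta}\gamma^\eta\le1/10$. The probability that some set of $k\le\gamma N$ nodes, $k\ge1$, spans at least $(1+\eta)k$ edges is at most

$$\sum_{1\le k\le\gamma N}(3N/k)^k(2ak/N)^{(1+\eta)k}\le\sum_{k\ge1}10^{-k}=1/9.$$

With probability at least $3/4$ there are at most $2aN$ edges, and hence at most $N/4$ nodes of degree above $\Delta=\lceil16a\rceil$. The expected number of cycles of length at most $6L$ is bounded, so with probability $1-o(1)$ there are at most $N/4$ of them.

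Take an outcome that is favorable in all four respects. Delete the nodes of large degree and one node of each short cycle, and keep $m$ of the remaining nodes. Property (a) persists. A connected subgraph on $k\le\gamma m$ nodes that contains a cycle has $\ell\ge k>6L$. Therefore $\beta<\eta k+1<2\eta k\le\ell/(3L)$. ∎

Let $p$ be a prime. A *voltage* on a graph $F$ assigns to each ordered pair of adjacent nodes an element $\sigma(x,y)=-\sigma(y,x)$ of $\mathbb Z_p$. The *lift* of $F$ has nodes $(x,a)$ with $a\in\mathbb Z_p$, and joins $(x,a)$ to $(y,a+\sigma(x,y))$ for each edge $xy$.

A subgraph of $F$ is *balanced* if there is a function $\pi$ from its nodes to $\mathbb Z_p$ with $\sigma(x,y)=\pi(y)-\pi(x)$ on its edges. For a $p$-th root of unity $\omega$, let $N_\omega$ be the Hermitian matrix with entry $\omega^{\sigma(x,y)}$ for adjacent $x,y$, and 0 elsewhere.

Part (b) of the next lemma follows the method of Bilu and Linial [5]. For the spectra of cyclic lifts see also [1].

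**Lemma 3.3.** *Given $L$ and $0<\lambda<1$, for every sufficiently large integer $d$ there is a prime $p$ such that each graph $F$ with degrees at most $d$ has a voltage in $\mathbb Z_p$ for which*

(a) *every balanced subgraph is thin;*

(b) *$\|N_\omega\|\le\lambda d$ for every $\omega\ne1$.*

*Proof.* Put $\kappa=(\lambda/8)^2$. Take a prime $p$ between $5Ld(20d^3)^{3L}$ and twice that number. Choose the voltages of the edges independently and uniformly.

For a set $S$ of $k\ge1$ nodes with $F[S]$ connected, let $E_S$ be the event that one of the following occurs.

1. $F[S]$ has a balanced connected spanning subgraph with cyclomatic number $b=\lceil k/(3L)\rceil$.
2. There are $\omega\ne1$ and sets $X,Y$ with $X\cup Y=S$ such that $|\mathbf 1_X^{T}N_\omega\mathbf 1_Y|>\kappa dk$.

There are at most $d^k$ spanning trees of $F[S]$, and at most $(3dk/2b)^b\le(5Ld)^b$ ways of adding $b$ edges to one. Each resulting subgraph is balanced with probability $p^{-b}$. So the first alternative has probability at most $d^k(5Ld/p)^b\le(20d^2)^{-k}$.

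The quantity in the second alternative is a sum of at most $dk/2$ independent variables of mean zero and modulus at most 2. Apply Hoeffding's inequality to its real and imaginary parts. The second alternative then has probability at most $4p\,3^k\exp(-\kappa^2dk/8)$. Since $p$ is bounded by a polynomial in $d$, this is at most $(20d^2)^{-k}$ for all $k$ once $d$ is large.

Put $z_S=(8d^2)^{-|S|}$. A node lies in at most $d^{2k}$ connected sets of size $k$, so the $z_S$ of the sets containing it sum to at most $1/7$. Consequently

$$\Pr(E_S)\le(10d^2)^{-k}\le(6/7)^kz_S\le z_S\prod_{S'\cap S\ne\emptyset}(1-z_{S'}).$$

The event $E_S$ is independent of the family of all $E_{S'}$ with $S'\cap S=\emptyset$. These are the hypotheses of the Lovász local lemma [2, Lemma 5.1.1], so some voltage avoids every $E_S$. Fix such a voltage.

If a balanced connected subgraph with a cycle had $\ell\le3L\beta$, then $\beta\ge k/(3L)$, and deleting edges would produce the first alternative. This proves (a).

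For (b), fix $\omega\ne1$. For all node sets $X,Y$,

$$|\mathbf 1_X^{T}N_\omega\mathbf 1_Y|\le d\min\{\kappa(|X|+|Y|),\ |X|,\ |Y|\}. \tag{3.1}$$

The first bound follows by summing over the components of $F[X\cup Y]$, and the other two follow from the bound on degrees.

For nonnegative vectors $\phi,\psi$, let $X_r=\{\phi>r\}$ and $Y_s=\{\psi>s\}$. Then $\phi^TN_\omega\psi$ is the integral of $\mathbf 1_{X_r}^TN_\omega\mathbf 1_{Y_s}$ over $r,s>0$. In (3.1), use the second bound where $s<\sqrt\kappa\,r$, the third where $r<\sqrt\kappa\,s$, and the first elsewhere. Since $\int r|X_r|\,dr=\|\phi\|^2/2$, this gives

$$|\phi^TN_\omega\psi|\le d\sqrt\kappa\,(\|\phi\|^2+\|\psi\|^2).$$

Split a complex vector $z$ into the positive and negative parts of its real and imaginary parts. Summing the sixteen resulting terms gives $|z^*N_\omega z|\le8d\sqrt\kappa\,\|z\|^2=\lambda d\|z\|^2$. ∎

We next show that either a forest can be cheaply detached from a weighted graph, or its lift satisfies an inequality of Cheeger type.

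Let $M\ge0$ be a weight on the nodes of $F$. A *splitting* is a pair of node sets $(Q,Z)$, with $Q\ne\emptyset$, such that

- $M(Z)\le2M(Q)/L$;
- $Q-Z$ induces a forest;
- no edge joins $Q-Z$ to a node outside $Q\cup Z$.

Given a function $\xi_x:\mathbb Z_p\to\mathbb R$ for each node $x$, put

$$o_x=\max\xi_x-\min\xi_x,\qquad D_{xy}=\sum_a\big(\xi_x(a)-\xi_y(a+\sigma(x,y))\big)^2,\qquad c_{xy}=\min\{M(x),M(y)\}.$$

**Lemma 3.4.** *Suppose that $F$ has degrees at most $d$, that its balanced subgraphs are thin, and that it has no splitting. Then*

$$\sum_xM(x)\,o_x^2\le8dp^2L^2\sum_{xy\in F}c_{xy}D_{xy}. \tag{3.2}$$

*Proof.* Let $h_x(a)=(\xi_x(a)-\min\xi_x)^2$. For $\theta>0$ put $S_x=\{a\mid h_x(a)>\theta\}$, which is a proper subset of $\mathbb Z_p$. Let

$$Q=\{x\mid S_x\ne\emptyset\}=\{x\mid o_x^2>\theta\}.$$

Call an edge $xy$ *broken* if $S_y\ne S_x+\sigma(x,y)$. We claim that

$$M(Q)\le L\sum_{xy\text{ broken}}c_{xy}. \tag{3.3}$$

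Suppose not. Then $Q\ne\emptyset$. Form $Z_1$ by taking a lighter end of each broken edge, so that $M(Z_1)\le M(Q)/L$. Every edge leaving $Q$ is broken, and so meets $Z_1$.

For $x\in Q$, the centroid $\pi(x)=|S_x|^{-1}\sum_{a\in S_x}a$ is defined in the field $\mathbb Z_p$. On an unbroken edge within $Q$ we have $\pi(y)=\pi(x)+\sigma(x,y)$. Thus $F[Q-Z_1]$ is balanced, and hence thin. By Lemma 3.1, deleting a set $Z_2$ of weight at most $M(Q)/L$ makes it a forest. Then $(Q,Z_1\cup Z_2)$ is a splitting, a contradiction. This proves (3.3).

The set of $\theta$ for which $xy$ is broken has measure at most

$$\sum_a|h_x(a)-h_y(a+\sigma(x,y))|\le2p\sqrt{D_{xy}}\,(o_x+o_y).$$

Here we used that corresponding values of $\xi_x$ and $\xi_y$, and also their minima, differ by at most $\sqrt{D_{xy}}$.

Let $\Sigma$ be the left side of (3.2), and note that $\sum_{xy}c_{xy}(o_x+o_y)^2\le2d\Sigma$. Integrating (3.3) over $\theta$ and applying the Cauchy–Schwarz inequality, we obtain

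$$\Sigma\le2pL\sum_{xy}c_{xy}\sqrt{D_{xy}}\,(o_x+o_y)\le2pL\Big(\sum_{xy}c_{xy}D_{xy}\Big)^{1/2}(2d\Sigma)^{1/2}.$$

This is (3.2). ∎

## 4. A TOWER OF LIFTS

Fix $L,q,\delta$, and take $\Delta$, $\gamma$ and $T$ from Lemma 3.2. Put $\lambda=\delta/(2\Delta)$. Choose an integer $K$ so large that Lemma 3.3 applies to $d=\Delta K$, and let $p$ be the resulting prime. None of these constants depends on $m$. We call the nodes of $T$ *types*.

We define graphs $F_1,\dots,F_m$. The graph $F_1$ has $K$ nodes of each type, and two nodes are adjacent when their types are adjacent in $T$. Given $F_j$, let $V_j$ be its set of nodes of type $j$. For $j<m$, let $F_{j+1}$ be the lift of $F_j-V_j$ by a voltage from Lemma 3.3. The nodes $(x,a)$ are the *children* of $x$ and inherit its type. We use the words ancestor and descendant accordingly, counting a node as its own ancestor.

Thus $F_j$ has $n_j=Kp^{j-1}$ nodes of each of the types $j,\dots,m$. Two adjacent types span a $K$-regular bipartite graph in $F_j$, so all degrees are at most $d$. Adjacent nodes of $F_{j+1}$ have adjacent parents.

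Define a graph $G$ on $V=V_1\cup\dots\cup V_m$ as follows. For $j<k$, join $x\in V_j$ to $y\in V_k$ if $x$ is adjacent in $F_j$ to the ancestor of $y$ in $F_j$. Give this edge the color of the edge $jk$ of $T$. Note that $|V|\le Kp^m$.

**Lemma 4.1.** *Let $jk$ be an edge of $T$. If $X\subseteq V_j$ and $Y\subseteq V_k$ satisfy $|X|\ge\delta n_j$ and $|Y|\ge\delta n_k$, then an edge of $G$ joins $X$ to $Y$.*

*Proof.* Suppose $j<k$. For $i\le j$, take the matrix of adjacencies between types $j$ and $k$ in $F_i$, subtract $K/n_i$ from each entry, and call the result $\Gamma_i$. Then $\Gamma_1=0$. The Fourier transform on $\mathbb Z_p$ makes $\Gamma_{i+1}$ unitarily equivalent to the direct sum of $\Gamma_i$ and submatrices of the $N_\omega$ with $\omega\ne1$. Hence $\|\Gamma_j\|\le\lambda d=\delta K/2$.

The set $Y'$ of ancestors of $Y$ in $F_j$ has at least $\delta n_j$ nodes. The number of edges between $X$ and $Y'$ is therefore at least

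$$K|X||Y'|/n_j-(\delta K/2)\sqrt{|X||Y'|}>0.\qquad∎$$

Say that $S\subseteq V$ *folds* if $G[S]$ has a type-preserving homomorphism to a forest whose nodes carry types. Subsets of a folding set fold. So does the union of two disjoint folding sets with no edge between them.

The next lemma concerns an arbitrary weight. It says that, apart from a set of small weight, the nodes much heavier than the average of their type form a folding set.

**Lemma 4.2.** *There is an $R$, independent of $m$, with the following property. Let $u\ge0$ satisfy $u(V)=1$, and put $W_k=u(V_k)$. Call $y\in V_k$ heavy if $u(y)>RW_k/n_k$. Then there is a folding set $P$ such that the heavy nodes outside $P$ have total weight at most $3/L$.*

*Proof.* For a node $x$ of any $F_j$, let $M(x)$ be the total $u$-weight of its descendants in $V$.

*The set $P$.* We proceed in stages $j=1,\dots,m$. Initially all nodes of $F_1$ are *live*. At stage $j$, set aside the live nodes of $V_j$, and consider the subgraph of $F_j$ induced by the other live nodes.

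As long as this graph has a splitting $(Q,Z)$ for the weight $M$, choose one and remove $Q\cup Z$ from the graph. Call the forest induced by $Q-Z$ a *piece*, and call the nodes of $Z$ *discarded*. Let $\Lambda_j$ be the set of nodes left when no splitting exists. The children of the nodes in $\Lambda_j$ are the live nodes of the next stage.

Call a node *terminal* if it is set aside, discarded, or in a piece. Each node of $V$ has exactly one terminal ancestor. Let $P$ consist of the nodes of $V$ whose terminal ancestor is in a piece.

We show that $P$ folds. Let $x\in V_j$ and $y\in V_k$ be adjacent nodes of $P$, with $j<k$. The terminal ancestor of $x$ is removed before stage $j$. Consider the first splitting $(Q,Z)$ that removes an ancestor of $x$ or of $y$. At that moment both ancestors are in the current graph, and they are adjacent. Neither is in $Z$, and one is in $Q-Z$. Hence both are in $Q-Z$. Passing to terminal ancestors is thus a type-preserving homomorphism from $G[P]$ to the disjoint union of the pieces.

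The sets $Q$ of different splittings have disjoint sets of descendants in $V$. So the descendants of discarded nodes have total weight at most $2/L$. It remains to choose $R$ so that the heavy nodes that are set aside weigh at most $1/L$.

*A bound summed over all stages.* For $x\in F_j-V_j$ put

$$\xi_x(a)=\sqrt{M((x,a))/M(x)},$$

taking $\xi_x(a)=p^{-1/2}$ if $M(x)=0$. Each $\xi_x$ is a unit vector. Let

$$\Phi_j=\sum_{xy\in F_j}\sqrt{M(x)M(y)}.$$

Then $\Phi_1\le d/2$. The $p$ lifts of an edge $xy$ of $F_j-V_j$ contribute exactly $\sqrt{M(x)M(y)}\,(1-D_{xy}/2)$ to $\Phi_{j+1}$. Therefore, for $j<m$,

$$\sum_{xy\in F_j-V_j}c_{xy}D_{xy}\le2(\Phi_j-\Phi_{j+1}).$$

The right sides sum to at most $d$. Applying Lemma 3.4 to each $F_j[\Lambda_j]$ gives

$$\sum_j\sum_{x\in\Lambda_j}M(x)\,o_x^2\le8d^2p^2L^2. \tag{4.1}$$

*The choice of $R$.* From here on, omit nodes with $M(x)=0$ from all sums. For a node $x$ of type $k$ in $F_j$, put $\rho(x)=M(x)n_j/W_k$. Then $\rho\le K$ on $F_1$, and $\rho((x,a))=\rho(x)\,p\,\xi_x(a)^2$. In a sum of terms $M\ln\rho$, replacing $x$ by its children adds

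$$M(x)\sum_a\xi_x(a)^2\ln\big(p\,\xi_x(a)^2\big)\le M(x)\,p\sum_a\big(\xi_x(a)^2-1/p\big)^2\le4p^2M(x)\,o_x^2.$$

The first inequality uses $\ln s\le s-1$. The second uses $|\xi_x(a)^2-1/p|\le\max\xi_x^2-\min\xi_x^2\le2o_x$. Start from $F_1$ and make this replacement for every node of every $\Lambda_j$. By (4.1),

$$\sum_{x\text{ terminal}}M(x)\ln\rho(x)\le\ln K+32d^2p^4L^2. \tag{4.2}$$

For $x$ of type $k$ in $F_j$ we have $-M(x)\ln\rho(x)\le M(x)/\rho(x)=W_k/n_j$. Now $1/n_j$ is the fraction of $V_k$ that descends from $x$, and these fractions sum to at most 1 over the terminal nodes of type $k$. So the negative terms of (4.2) total at least $-1$. The positive terms therefore total at most

$$C_0=1+\ln K+32d^2p^4L^2.$$

Put $R=\exp(LC_0)$. The terminal nodes with $\rho>R$ then have total $M$-weight at most $1/L$. They include every heavy node that is set aside. ∎

We now bring in the number of scales.

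**Theorem 4.3.** *There is a $c_0>0$, independent of $m$, such that for every $u\ge0$ on $V$ with at most $c_0m$ scales there is a folding set $S$ with $u(V-S)\le6u(V)/L$.*

*Proof.* Put $c_0=\gamma/(4RL\Delta^L)$. We may suppose $u\ne0$. After normalizing to $u(V)=1$, the positive values of $u$ lie in $t$ intervals of the form $[a,2a)$, where $1\le t\le c_0m$. Take $P$ from Lemma 4.2, and let

$$\eta=1/(4RLt),\qquad J=\{k\mid W_k>\eta\}.$$

Then $|J|\le4RLt$.

Consider a node $y\in V_k$ that is not heavy and has $k\notin J$. If $u(y)\in[a,2a)$, then $n_k\le R\eta/a$. Since the $n_k$ grow by the factor $p\ge2$, there are at most $2R\eta/a$ such nodes for this interval, and they weigh at most $4R\eta$. Over all $t$ intervals they weigh at most $1/L$. By Lemma 4.2, it follows that

$$u(\{y\notin P\mid \text{the type of }y\text{ is not in }J\})\le4/L. \tag{4.3}$$

Let $J_i$ be the set of types at distance exactly $i$ from $J$ in $T$. (All $J_i$ are empty if $J$ is.) Choose $i\in\{1,\dots,L\}$ with $W(J_i)\le1/L$, and let $I$ be the set of types at distance less than $i$. Then $|I|\le\Delta^L|J|\le\gamma m$, so $T[I]$ is thin. By Lemma 3.1, some $I'\subseteq I$ induces a forest and has $W(I-I')\le1/L$.

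Let $S_1$ be the set of nodes of $V$ with type in $I'$. It folds, by the map to types. Let $S_2$ be the set of nodes of $P$ with type outside $I\cup J_i$. It also folds. No edge joins $S_1$ to $S_2$, so $S=S_1\cup S_2$ folds. A node outside $S$ has type in $J_i$, has type in $I-I'$, or is counted in (4.3). Hence $u(V-S)\le6/L$. ∎

## 5. FROM FORESTS TO COVERS

We now prove Theorem 2.2. Put $h=|U|$, $L=\lceil6/\varepsilon\rceil$ and $\delta=\varepsilon/(4h)$, and use the members of $H$ as the $q$ colors. This fixes the constants of Sec. 4.

Given a large $n$, let $m$ be the largest multiple of $h$ with $Kp^m\le n$, and construct $G$. Since $m\ge(\log n)/(2\log p)$ for large $n$, the choice $c=c_0/(2\log p)$ gives $c\log n\le c_0m$.

Label the types by elements of $U$, using each element $m/h$ times. For $y\in V_k$, let $f(y)$ be the label of $k$, and put $\mu(y)=h/(mn_k)$. Then $\mu(f^{-1}(v))=1$ for each $v\in U$.

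For each $e\in H$, fix an ordering $v_1,\dots,v_r$ of its elements. The members of $H'$ *over* $e$ are the sets $\{y_1,\dots,y_r\}$ such that

$$f(y_i)=v_i\ \ (1\le i\le r),\qquad y_iy_{i+1}\text{ is an edge of }G\text{ of color }e\ \ (1\le i<r). \tag{5.1}$$

The map $f$ takes each such set bijectively onto $e$. Since $H$ is a clutter, so is $H'$.

To have exactly $n$ elements, add elements that lie in no member, with arbitrary labels and with $\mu=0$. Doing so preserves (i) and (ii), so it suffices to prove them on $V$.

*Proof of (i).* We may assume $x\le\mathbf 1$, since truncation at 1 preserves membership in $\mathcal A_0$. For $e\in H$, let $\pi_e(v)=x_v/x(e)$. This is a probability distribution on $e$, and $\pi_e(v)\le x_v$.

For $v\in U$ we define a random *state*, consisting of a bit $\chi$ and an element $s_e\in e$ for each member $e$ containing $v$. Draw $\theta$ uniformly from $[0,1)$. Put $\chi=1$ exactly when $\theta<x_v$. Put $s_e=v$ if $\theta<\pi_e(v)$; otherwise draw $s_e$ from $\pi_e$ conditioned on differing from $v$. Call the resulting law $\mathcal D_v$. It has three properties:

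- $\Pr(\chi=1)=x_v$;
- each $s_e$ has law $\pi_e$;
- $s_e=v$ implies $\chi=1$.

Given $u$, take $S$ from Theorem 4.3, together with a forest onto which it folds. Keep only those nodes and edges of the forest that are images of nodes and edges of $G[S]$. The types then determine a label for each node and a color for each edge.

Root each tree and assign states outward from the root. A root with label $v$ receives a state drawn from $\mathcal D_v$. Suppose a node with label $v$ is joined to its predecessor by an edge of color $e$. If $e$ contains both labels, draw the node's state from $\mathcal D_v$ conditioned on having the same $s_e$ as the predecessor. Otherwise draw it from $\mathcal D_v$ independently. Because $s_e$ has law $\pi_e$ at both ends, induction shows that every node with label $v$ has a state of law $\mathcal D_v$.

Give each node of $S$ the state of its image, and let

$$C=(V-S)\cup\{y\in S\mid \chi=1\text{ at }y\}.$$

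If a member (5.1) lies within $S$, then all its nodes have the same $s_e$, say $v_i$, and so $y_i\in C$. Every other member meets $V-S$. Thus $C$ is always a cover of $H'$. Its expected weight is at most

$$u\cdot(x\circ f)+6u(V)/L\le u\cdot(x\circ f+\varepsilon\mathbf 1).$$

This proves (i).

*Proof of (ii).* Suppose $X\subseteq f^{-1}(v)$ has $\mu(X)\ge\varepsilon/2$. The types $k$ with $|X\cap V_k|<\delta n_k$ contribute at most $\delta\le\varepsilon/4$ to $\mu(X)$, and any other type contributes at most $h/m$. So at least $\delta m$ types satisfy $|X\cap V_k|\ge\delta n_k$. Lemmas 3.2(a) and 4.1 now give the following.

(5.2) If $v\ne v'$, and $X\subseteq f^{-1}(v)$ and $Y\subseteq f^{-1}(v')$ each have $\mu$-weight at least $\varepsilon/2$, then $X$ and $Y$ are joined in $G$ by edges of every color.

Let $C$ be a cover of $H'$, and suppose that the set in (ii) misses a member $e=\{v_1,\dots,v_r\}$. Then each $X_i=f^{-1}(v_i)-C$ has $\mu(X_i)>\varepsilon$. Put $Y_1=X_1$, and let $Y_{i+1}$ consist of the nodes of $X_{i+1}$ joined to $Y_i$ by an edge of color $e$.

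If $\mu(Y_i)\ge\varepsilon/2$, then (5.2) gives $\mu(X_{i+1}-Y_{i+1})<\varepsilon/2$, and hence $\mu(Y_{i+1})>\varepsilon/2$. So $Y_r$ is nonempty. Tracing back from a node of $Y_r$ produces a member of $H'$ disjoint from $C$, a contradiction. ∎

## 6. EXAMPLES

Call a class of clutters *closed* if it contains every clutter having a homomorphism to one of its clutters. Let $g^*$ be the supremum of $g_0$ over a closed class, and fix $g$ with $1<g<g^*$. Let $t(n)$ be the least integer $t\ge1$ such that $g_t\le g$ for every clutter of the class on $n$ elements. Theorem 2.1 and Corollary 2.3 give

$$t(n)=\Theta(\log n), \tag{6.1}$$

with constants depending on the class and on $g$.

Our first example is the class of $k$-uniform hypergraphs, $k\ge2$, which is closed. The complete $k$-uniform hypergraph on $N$ nodes has no cover with fewer than $N-k+1$ nodes, whereas the constant vector $1/k$ belongs to $\mathcal A_0$. Hence $g^*=k$, and (6.1) holds for every $g$ strictly between 1 and $k$.

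For graphs the result can be stated in terms of independent sets. Apply Theorem 2.2 to a large complete graph, with $x=\frac12\mathbf 1$, and pass to complements of covers. For each $\varepsilon>0$ we obtain a $c>0$ and, for all large $n$, a graph on $n$ nodes with two properties:

- for every weighting with at most $c\log n$ scales, some independent set carries at least $\frac12-\varepsilon$ of the weight;
- for the weighting $\mu$, no independent set carries more than $\varepsilon$ of the weight.

Restricting the first property to $(0,1)$-weightings recovers the separation of Hall ratio from fractional chromatic number in [14].

The $r$-colorable graphs, $r\ge3$, also form a closed class. The complete graph on $r$ nodes shows that $g^*\ge2-2/r$, which matches the bound of Hochbaum [10]. So (6.1) holds in this class for $1<g<2-2/r$.

Next let the rows of $A$ be the 4 by 4 permutation matrices. The members of $H$ are then the rectangles $I\times J$ with $|I|+|J|=5$. Fulkerson's description of $B$ gives $g_1(H)=1$. Now take $x=1/6$ on a 3 by 3 block and $x=1$ elsewhere. This vector lies in $\mathcal A_0$ and has sum $3/2$ on the block, while every permutation meets the block at least twice. Thus $g_0(H)\ge4/3$. One coefficient value describes the polyhedron of $H$ exactly, but the clutters mapping to $H$ need $\Omega(\log n)$ values to guarantee any fixed factor below $4/3$.

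Finally, consider the blocking matrix of $H'$ itself. Theorem 2.2(i) applies to each of its rows with at most $c\log n$ distinct positive entries. For large $n$ it also applies to each row whose positive entries lie within a factor $n^{c/2}$ of one another. The gap of Corollary 2.3 therefore survives the imposition of all such rows at once. The matching upper bound, Theorem 2.1, uses valid inequalities that need not be rows of the blocking matrix. We have not determined how many distinct entries are needed when only its rows may be used.
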